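# A SHORT CONVERGENCE PROOF FOR AN INEXACT TRUST-REGION ALGORITHM IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Garreis and Ulbrich for an inexact trust-region algorithm on a closed convex subset of a Hilbert space. The objective function is bounded below and uniformly Fréchet differentiable on level sets, and the first-order remainders of the models are uniformly small. Under the error bounds imposed by the algorithm, the limit inferior of the criticality measure is then zero. The proof rests on the observation that otherwise every sufficiently late accepted step would be followed by a very successful one. It requires neither a summation of the trust-region radii nor an a priori lower bound for them, and it covers one additional endpoint of the range of the accuracy parameter. Two one-dimensional examples show that the remaining strict inequality for this parameter and the growth bound for the radius cannot be dropped.

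**Key words.** trust-region algorithms, global convergence, inexact evaluations, convex constraints, Hilbert space

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C48

## 1. Introduction

In this paper we revisit the global convergence of the trust-region method that Garreis and Ulbrich [4, 5] designed for the adaptive solution of optimal control problems. The method works with inexact function values, gradients, and projections. Its convergence theorem [4, Thm. 3.3], [5, Thm. 3.1] states that the exact criticality measure tends to zero along a subsequence of the iterates. We prove this theorem in full, directly from the rules of the algorithm.

The difficulty lies in the radius update: a rejected step may be followed by an arbitrarily small radius. The textbook argument [2, sec. 6.4] limits the contraction and deduces that the radii stay away from zero as long as the criticality measure does. Such a limit is also built into the inexact proximal methods of [1, 8], and the lower bound on the radii is a hypothesis of the recent framework of Rieussec and Bastin [9, Thm. 3.2]. These results therefore do not cover the present algorithm.

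The proof in [4, Appendix A], which is retained in [5, sec. 3.2], adapts an argument of Kouri, Heinkenschloss, Ridzal, and van Bloemen Waanders [7]. Assuming that the theorem fails, it shows that the radii are summable. To this end it separates the cases of finitely and infinitely many accepted steps, sums the radii of the accepted steps, splits the other iterations into blocks, and bounds each block by a geometric series. A second lemma then obtains a contradiction from the accuracy of the model on small trust regions.

We use the accuracy of the model first. If the theorem fails, there is a fixed radius below which every late step is very successful. Late accepted steps have such small radii that the following radius is still below this threshold. Hence no rejection can follow a late acceptance, and there are no blocks to estimate. The case distinction and all series disappear, and so does the intermediate statement that the whole sequence of radii tends to zero.

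The two estimates behind this argument, descent on accepted steps and success on small trust regions, are classical [2, sec. 6.4]. Their inexact versions, and the final contradiction with nondecreasing radii, follow [4, 7]. The closest precedent for our use of the growth factor is in derivative-free optimization. There, Conn, Scheinberg, and Vicente [3] bound each radius by a multiple of the last successful one to show that all radii tend to zero; see also [6]. We need this bound only for the immediate successor of an accepted step.

Section 2 states the problem. Section 3 contains the algorithm, the theorem, and its complete proof. Section 4, which is not needed for the proof, gives two counterexamples to weakened hypotheses.

## 2. Optimization problem

We consider

$$\min_{u\in U}\ \hat J(u)\quad\text{s.t.}\quad u\in U_{\rm ad}. \tag{2.1}$$

**Assumption 2.1.** The data of (2.1) have the following properties:

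- $U_{\rm ad}$ is a nonempty, closed, convex subset of a Hilbert space $U$ with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$.
- $\hat J$ is continuously differentiable on an open neighborhood of $U_{\rm ad}$ and bounded below on $U_{\rm ad}$.
- For all $\tilde u\in U_{\rm ad}$ and $\theta>0$ there is $\delta>0$ such that

$$|\hat J(u+s)-\hat J(u)-(\nabla\hat J(u),s)|\le\theta\|s\| \tag{2.2}$$

whenever $u,u+s\in U_{\rm ad}$, $\hat J(u)\le\hat J(\tilde u)$, and $\|s\|\le\delta$.

Fix $\tau>0$ and let $P_{U_{\rm ad}}$ be the projection onto $U_{\rm ad}$. The first-order critical points of (2.1) are the zeros of

$$\chi(u):=\|u-P_{U_{\rm ad}}(u-\tau\nabla\hat J(u))\|.$$

## 3. The inexact trust-region algorithm

### 3.1. Formulation of the method

We recall the method of [4, sec. 3.1]. At the iterate $u^k$ with radius $\Delta_k>0$, it uses a model $m_k:U\to\mathbb R$, an approximate objective function $\hat J_k$, and an approximate projection $\hat P_k:U\to U_{\rm ad}$. A trial step $s^k$ has the actual, computed, and predicted reductions

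$$
\begin{aligned}
\mathrm{ared}_k&:=\hat J(u^k)-\hat J(u^k+s^k),\\
\mathrm{cred}_k&:=\hat J_k(u^k)-\hat J_k(u^k+s^k),\\
\mathrm{pred}_k&:=m_k(0)-m_k(s^k).
\end{aligned}
$$

The computed criticality measure, written $\chi_k(0)$ in [4], is

$$\chi_k:=\|u^k-\hat P_k(u^k-\tau\nabla m_k(0))\|.$$

These quantities are subject to three error bounds and a decrease condition:

$$\|\nabla m_k(0)-\nabla\hat J(u^k)\|\le\rho_{\rm g}(\Delta_k), \tag{3.1}$$

$$|\chi_k-\chi(u^k)|\le\rho_{\rm c}(\chi_k), \tag{3.2}$$

$$|\mathrm{ared}_k-\mathrm{cred}_k|\le\rho_{\rm r}\big(\eta_3\min\{\mathrm{pred}_k,\mathfrak r_k\}\big), \tag{3.3}$$

$$\mathrm{pred}_k\ge\rho_{\rm t1}(\chi_k)\min\{\rho_{\rm t2}(\chi_k),\Delta_k\}. \tag{3.4}$$

The functions and parameters are fixed in advance:

- $\rho_{\rm g},\rho_{\rm c}\ge0$ tend to zero as $t\to0^+$, and $\rho_{\rm c}(0)=0$.
- $\rho_{\rm r}\ge0$ satisfies $\rho_{\rm r}(t)\le t$ on $(0,\bar t\,]$ for some $\bar t>0$, and $0<\mathfrak r_k\to0$.
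- $\rho_{\rm t1},\rho_{\rm t2}:\mathbb R_{>0}\to\mathbb R_{>0}$ are nondecreasing.
- $0<\nu_1<1\le\nu_2<\nu_3$, $\ \Delta_{\max}\in(0,\infty]$, $\ 0<\eta_1<\eta_2<1$, and

$$0<\eta_3\le\eta_1,\qquad \eta_3<1-\eta_2. \tag{3.5}$$

**Algorithm 1** (Garreis and Ulbrich). Choose $u^0\in U_{\rm ad}$ and a real number $0<\Delta_0\le\Delta_{\max}$. For $k=0,1,2,\dots$:

1. Select $m_k$ and $\hat P_k$ satisfying (3.1) and (3.2). If $\chi_k=0$, put $u^\ell:=u^k$ for all $\ell>k$ and stop.
2. Select $s^k\in U_{\rm ad}-u^k$ with $\|s^k\|\le\Delta_k$ satisfying (3.4), and $\hat J_k$ satisfying (3.3).
3. Update the iterate and the radius as follows.

| Step $k$ is | if $\mathrm{cred}_k/\mathrm{pred}_k$ lies in | $u^{k+1}$ | $\Delta_{k+1}$ is chosen in |
|---|---|---|---|
| unsuccessful | $(-\infty,\eta_1)$ | $u^k$ | $(0,\nu_1\Delta_k]$ |
| successful | $[\eta_1,\eta_2)$ | $u^k+s^k$ | $[\nu_1\Delta_k,\min\{\nu_2\Delta_k,\Delta_{\max}\}]$ |
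| very successful | $[\eta_2,\infty)$ | $u^k+s^k$ | $[\min\{\nu_2\Delta_k,\Delta_{\max}\},\min\{\nu_3\Delta_k,\Delta_{\max}\}]$ |

We call unsuccessful steps *rejected* and all others *accepted*. For every $k$ we have $u^k\in U_{\rm ad}$, $\Delta_k\le\Delta_{\max}$, and $\Delta_{k+1}\le\nu_3\Delta_k$. Since $\nu_2\ge1$, a very successful step never decreases the radius.

### 3.2. Convergence proof

As in [4], the theorem concerns any run in which the selections in Algorithm 1 can be made. One condition on the models is needed.

**Assumption 3.1.** The models $m_k$ are continuously differentiable. For every $\theta>0$ there is $\delta>0$ such that

$$|m_k(s)-m_k(0)-(\nabla m_k(0),s)|\le\theta\|s\| \tag{3.6}$$

for all $k$ and all $s\in U_{\rm ad}-u^k$ with $\|s\|\le\min\{\delta,\Delta_k\}$.

Assumptions 2.1 and 3.1 follow from [4, Assumptions 3.1 and 3.2], and (3.5) follows from the requirement $0<\eta_3<\min\{\eta_1,1-\eta_2\}$ for [4, (3.11)]. The next statement therefore contains [4, Thm. 3.3].

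**Theorem 3.2.** *Under Assumptions 2.1 and 3.1, and with parameters as in subsection 3.1, the iterates of Algorithm 1 satisfy*

$$\liminf_{k\to\infty}\chi(u^k)=0.$$

*Proof.* By (3.2), $\chi(u^k)\le\chi_k+\rho_{\rm c}(\chi_k)$. This proves the claim if the algorithm stops or if a subsequence of $(\chi_k)$ tends to zero. Suppose that neither happens, so that $\varepsilon:=\inf_k\chi_k>0$. Put $c:=\rho_{\rm t1}(\varepsilon)\min\{\rho_{\rm t2}(\varepsilon),1\}>0$ and choose $K$ such that $\eta_3\mathfrak r_k\le\bar t$ for all $k\ge K$. From now on we consider only steps $k\ge K$. For these, (3.4) and (3.3) give

$$\mathrm{pred}_k\ge c\min\{1,\Delta_k\},\qquad |\mathrm{ared}_k-\mathrm{cred}_k|\le\eta_3\min\{\mathrm{pred}_k,\mathfrak r_k\}. \tag{3.7}$$

**(a)** *For each $t>0$, only finitely many accepted steps have $\Delta_k\ge t$.*

An accepted step has $\mathrm{cred}_k\ge\eta_1\mathrm{pred}_k$. By (3.7) and $\eta_3\le\eta_1$, it satisfies

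$$\hat J(u^k)-\hat J(u^{k+1})=\mathrm{ared}_k\ge\eta_1\big(\mathrm{pred}_k-\min\{\mathrm{pred}_k,\mathfrak r_k\}\big)\ge0.$$

Rejected steps leave the iterate unchanged. Thus $(\hat J(u^k))_{k\ge K}$ is nonincreasing and, being bounded below, convergent. For accepted steps the same inequality yields

$$c\min\{1,\Delta_k\}\le\mathrm{pred}_k\le\mathfrak r_k+\eta_1^{-1}\big(\hat J(u^k)-\hat J(u^{k+1})\big).$$

The right-hand side tends to zero, which proves (a).

**(b)** *There is $\delta>0$ such that every step with $\Delta_k\le\delta$ is very successful.*

By (3.1) and $\|s^k\|\le\Delta_k$,

$$
\begin{aligned}
|\mathrm{ared}_k-\mathrm{pred}_k|\le{}&|\hat J(u^k+s^k)-\hat J(u^k)-(\nabla\hat J(u^k),s^k)|\\
&+|m_k(s^k)-m_k(0)-(\nabla m_k(0),s^k)|+\rho_{\rm g}(\Delta_k)\Delta_k .
\end{aligned}
$$

Let $\theta:=(1-\eta_2-\eta_3)c/3>0$. Since $\hat J(u^k)\le\hat J(u^K)$, we may use (2.2) with $\tilde u=u^K$. Together with (3.6) and $\lim_{t\to0^+}\rho_{\rm g}(t)=0$, it provides $\delta\in(0,1]$, independent of $k$, such that each of the three terms is at most $\theta\Delta_k$ if $\Delta_k\le\delta$. In that case (3.7) gives

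$$\mathrm{cred}_k\ge(1-\eta_3)\,\mathrm{pred}_k-(1-\eta_2-\eta_3)\,c\Delta_k\ge\eta_2\,\mathrm{pred}_k,$$

which proves (b).

**Conclusion.** By (a), there is $L\ge K$ such that every accepted step $k\ge L$ has $\Delta_k<\delta/\nu_3$, and hence $\Delta_{k+1}<\delta$. By (b), *every accepted step $k\ge L$ is followed by a very successful step*. Some step $\ell\ge L$ is accepted, because repeated rejections bring the radius below $\delta$, where (b) applies. By induction, all steps $k>\ell$ are very successful. They are therefore accepted and satisfy $\Delta_k\ge\Delta_{\ell+1}>0$, contradicting (a). ∎

### 3.3. Conditions used by the proof

**Remark 3.3.**

- Statements (a) and (b) do not involve the radius update. The conclusion uses only three of its properties: an infinite run of rejections produces arbitrarily small radii; very successful steps do not decrease the radius; and accepted steps satisfy $\Delta_{k+1}\le\psi(\Delta_k)$ for a fixed function with $\lim_{t\to0^+}\psi(t)=0$. Theorem 3.2 thus holds for every update of positive radii with these properties. One only replaces $\delta/\nu_3$ by a number $t>0$ such that $\psi<\delta$ on $(0,t)$. No geometric rate of contraction or growth is needed.
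- The summation in [4, Lem. A.1] divides by $\eta_1-\eta_3$. Statement (a) asks for less than summability, which is why $\eta_3=\eta_1$ is admissible in (3.5).
- Garreis and Ulbrich also assume that the model gradients are Lipschitz continuous. They use this to construct steps satisfying (3.4). It is not needed for Theorem 3.2.

## 4. Two counterexamples

We show that neither the growth bound for the radius nor the strict inequality $\eta_3<1-\eta_2$ can be dropped. Both examples use the following setup:

- $U=U_{\rm ad}=\mathbb R$, $\hat J(u)=u^2/2$, $u^0=2$, $\tau=1$, and $\hat P_k$ is the identity.
- $m_k(s)=u^ks$ and $s^k=-\Delta_k$.
- $\rho_{\rm g}=\rho_{\rm c}=0$, $\ \rho_{\rm r}(t)=\rho_{\rm t1}(t)=\rho_{\rm t2}(t)=t$, and $\mathfrak r_k=2^{-k}$.
- $\eta_1=\frac12$, $\eta_2=\frac34$, $\nu_1=\frac12$, $\nu_2=1$, $\nu_3=2$, and $\Delta_{\max}=4$.

Assumptions 2.1 and 3.1 hold. As long as $u^k>0$, we have

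$$\chi_k=\chi(u^k)=u^k,\qquad \mathrm{pred}_k=u^k\Delta_k,\qquad \frac{\mathrm{ared}_k}{\mathrm{pred}_k}=1-\frac{\Delta_k}{2u^k}, \tag{4.1}$$

so that (3.1), (3.2), and (3.4) are satisfied.

**Example 4.1** (No growth bound). Take $\eta_3=\frac18$, $\hat J_k=\hat J$, $\Delta_{2j}=4$, and $\Delta_{2j+1}=2^{-j-1}$. For $u^k\in[1,2]$, the ratio in (4.1) is at most $0$ if $k$ is even and at least $\frac34$ if $k$ is odd. By induction, even steps are rejected, odd steps are very successful, and $u^{2j}=u^{2j+1}=1+2^{-j}$. Every rule of Algorithm 1 is respected except $\Delta_{k+1}\le\nu_3\Delta_k$, and $\chi(u^k)\to1$.

**Example 4.2** (The endpoint $\eta_3=1-\eta_2$). Take $\eta_3=\frac14$, $\hat J_k(u)=\hat J(u)-\frac14u^ku$, and $\Delta_k=2^{-k-1}$. For $u^k\in[1,2]$, we have $\mathrm{pred}_k\le\mathfrak r_k$ and $\mathrm{cred}_k=\mathrm{ared}_k-\frac14\mathrm{pred}_k$. Hence (3.3) holds, and

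$$\frac{\mathrm{cred}_k}{\mathrm{pred}_k}=\frac34-\frac{\Delta_k}{2u^k}\in[\eta_1,\eta_2).$$

By induction, every step is successful, the choice $\Delta_{k+1}=\nu_1\Delta_k$ is allowed, and $u^k=1+2^{-k}$. Again $\chi(u^k)\to1$.

The parameter list of [4, Algorithm 1] prints $\eta_3\le\min\{\eta_1,1-\eta_2\}$, whereas condition (3.11) and the proof in [4] require the strict inequality. Theorem 3.2 covers the whole printed range except for $\eta_3=1-\eta_2$, and Example 4.2 shows that the conclusion can fail there.
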